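# How Much of the Density Ratio Can Retargeting Remove? Sharp Regret Rates for Policy Learning from Refitted Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2026) refit a counterfactual generator at a data-dependent intervention law in order to remove a worst-case density ratio from policy regret. We determine how much of this ratio any such scheme can remove. The generator has a linear mean with uniform approximation error $\varepsilon$, and the optimal policy has density ratio at most $\rho$ to the logger. The learner may fit the generator $T$ times, on unlimited data, at arbitrary adaptively chosen laws.

At low temperature, the minimax regret is $\varepsilon(\rho/T)^{1/2}$ if the laws are chosen deterministically and $\varepsilon(\rho/T)^{1/4}$ if they may be randomized. We give the rates at every temperature. They are sharp up to logarithms, in the randomized case once $T$ exceeds a squared logarithm. Thus no bounded number of refits removes the ratio, and only randomization improves its exponent.

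## 1 Introduction

A misspecified generator cannot be accurate everywhere, so the law at which it is trained affects the decisions it supports. The ADIGen-PO method of Kim et al. (2026) learns a pilot policy, retrains the generator at a mixture of the pilot and the logger, and learns the policy again. Their Theorem 4 shows that such mixtures nearly minimize an upper bound on regret. Could better target laws, or more rounds, reduce the regret itself? Three lines of work bear on this question.

First, one unweighted least-squares fit can amplify squared approximation error by a density ratio. Amortila et al. (2024) prove this and avoid it by changing the loss. Related amplification appears in natural policy gradient bounds (Agarwal et al., 2021) and in uniform approximation by least squares (*Beyond Least Squares*, 2026). These results do not limit arbitrary sequences of reweighted fits.

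Second, lower bounds for misspecified linear models count queries to individual outcomes (Du et al., 2020; Lattimore et al., 2020; Musco et al., 2022). A fit is stronger than such a query, since it returns many averages over all interventions. Iteratively reweighted least squares (Ene and Vladu, 2019) has more information still, since it inspects every residual.

Third, recent analyses of KL-regularized learning address offline sampling error (Ji et al., 2026) and online learning under misspecification (Hong et al., 2026). Our concern is the offline error that remains with unlimited data.

We make three contributions.

**1. A limit for all deterministic retargeting.** With $T$ fits, the ratio $\rho$ can be reduced only to about $\rho/T$ (Theorem 1). The target laws and the use made of the fits are unrestricted, and exact policy validation is allowed. The proof rests on a geometric lemma that holds simultaneously for every choice of $T$ reweightings.

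**2. A limit for randomized retargeting.** Random target laws cannot improve the low-temperature exponent beyond $1/4$ (Theorem 2).

**3. Matching procedures.** Both limits are attained, with no dependence on the dimension or the number of interventions (Theorems 3 and 4).

## 2 Policy Learning from Refitted Generators

**Data.** A *problem* consists of a finite set $\mathcal A$ of joint interventions, a logging policy $\pi_b$ with full support, and a linear space $\mathcal F\subseteq\mathbb R^{\mathcal A}$. All three are known. There is one environment and there are no covariates. The unknown mean outcome is $\mu\in\mathbb R^{\mathcal A}$.

The generator adds fixed centered noise to a mean $f\in\mathcal F$ and is trained by squared loss. With known $\pi_b$, the doubly robust loss of Kim et al. is unbiased for the risk at the target law $\nu$. On unlimited data it therefore returns the *fit*
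$$f_\nu\in\arg\min_{f\in\mathcal F}\|f-\mu\|_\nu,\qquad \|h\|_\nu^2=\sum_a\nu(a)h(a)^2.$$
Ties are broken by least Euclidean norm. By the normal equations, knowing $f_\nu$ is equivalent to knowing $\sum_a\nu(a)\mu(a)f(a)$ for all $f\in\mathcal F$.

**Objective.** For a temperature $\beta>0$, let
$$V(\pi)=\sum_a\pi(a)\mu(a),\qquad J(\pi)=V(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_b).$$
The maximizer is $\pi^*\propto\pi_be^{\mu/\beta}$, and
$$\mathrm{Reg}(\pi)=J(\pi^*)-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*).$$
Given $\varepsilon>0$ and $\rho$, call $\mu$ *admissible* if it satisfies:

- **(A1) Approximation.** Some $\bar f\in\mathcal F$ has $\|\mu-\bar f\|_\infty\le\varepsilon$.
- **(A2) Overlap.** $\|\pi^*/\pi_b\|_\infty\le\rho$.

**Approach.** A *procedure* knows the problem and $(\varepsilon,\beta,\rho)$. It requests at most $T$ fits adaptively and then outputs any policy $\hat\pi$. In the lower bounds it may also request $T$ *validations*, which are exact values $V(\pi)$ of policies of its choice. Computation is free.

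Throughout, $\rho$ exceeds a sufficiently large absolute constant, and $c$, $C$, $\lesssim$ refer to absolute constants. All proofs are in Appendix A.

### 2.1 Lower Bounds

**Theorem 1 (Regret of deterministic retargeting).** *Let $1\le T\le\rho/\log^7\rho$ and $\varepsilon,\beta>0$. There is a problem with uniform $\pi_b$ on which every deterministic procedure with $T$ fits and $T$ validations has, for some admissible $\mu$,*
$$\mathrm{Reg}(\hat\pi)\gtrsim\min\left\{\varepsilon\sqrt{\frac{\rho}{T\log 2T}},\ \frac{\rho\,\varepsilon^2}{\beta\,T\log(2T)\log^2\rho}\right\}.$$
*Moreover, every fit and validation that the procedure requests on this $\mu$ equals zero.*

Counting measurements would not prove this. The problem has dimension $d$ and only $512Td$ interventions, so $Td$ sums over disjoint blocks would expose any isolated large outcome. The proof shows that no choice of $T$ target laws turns the fits into measurements of that quality.

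The theorem also covers deterministic policy gradient methods for log-linear policies with the features of $\mathcal F$, because an exact gradient costs one fit and one validation.

**Consequence for ADIGen-PO.** Apply Theorem 1 to the procedure that fits once at $\pi_b$ and outputs $\pi_b$. It gives an admissible $\mu$ with $f_{\pi_b}=0$. Every tilt and every mixture in the population version of ADIGen-PO then equals $\pi_b$, however often retargeting is repeated.

The transfer factor of Kim et al. is $1$ here, and the squared outcome error under the learned policy is at most $\varepsilon^2$. Yet for $\beta\ge\varepsilon\sqrt\rho$, the regret is at least $c\rho\varepsilon^2/(\beta\log^2\rho)$. Hence the constant $C_M$ in their Theorem 2, which is dropped in their Theorem 4, must be at least $c\rho/\log^2\rho$. Their bound is not contradicted, but the density ratio of the optimal policy remains inside its constant.

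**Theorem 2 (Regret of randomized retargeting).** *Let $1\le T\le\rho/\log^7\rho$ and $\beta\le\varepsilon\sqrt\rho$. There is a problem with uniform $\pi_b$ on which every randomized procedure with $T$ fits and $T$ validations has, for some admissible $\mu$,*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\gtrsim\min\left\{\varepsilon\Big(\frac{\rho}{T\log^2\rho}\Big)^{1/4},\ \frac{\rho\,\varepsilon^4}{\beta^3T\log^6\rho}\right\}.$$

### 2.2 Matching Upper Bounds

The procedures first use their fits to explore, and retarget at a learned policy only at the end.

**Algorithm 1 (Exploratory retargeting).**

1. Fit at $\pi_b$, and select a design of interventions by leverage.
2. Read the mean outcomes on the design. The deterministic version interpolates linearly independent subsets. The randomized version uses random weights to read many more outcomes approximately.
3. Choose a model in $\mathcal F$ that agrees with nearly all readings. Compute a pilot policy with density ratio at most $\rho$.
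4. At low temperature, return the pilot. Otherwise refit at the pilot, clip the fit to a band around the model of step 3, and recompute the policy.

Write $L=\log(\rho+\beta/\varepsilon)$ and
$$\Psi_p(N)=\min\Big\{\varepsilon N^{1/p},\ \frac{\varepsilon^2}{\beta}+\frac{N\varepsilon^p}{\beta^{p-1}}\Big\}.$$

**Theorem 3 (Regret of exploratory retargeting).** *For every problem and every admissible $\mu$, Algorithm 1 achieves the following without validation.*

1. *With $2\le T\le\rho$ deterministic fits, $\mathrm{Reg}(\hat\pi)\lesssim\Psi_2(L\rho/T)$.*
2. *With $CL^2\le T\le\rho$ randomized fits, $\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\Psi_4(L^3\rho/T)$.*
3. *For each $\zeta\in(0,1)$, with $O(\zeta^{-2})$ randomized fits, $\mathbb E\,\mathrm{Reg}(\hat\pi)\le C_\zeta\,\varepsilon\rho^{1/4+\zeta}$.*

Part 3 shows that randomization improves the exponent even with a bounded number of fits.

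Let $\mathfrak R_{\rm det}$ and $\mathfrak R_{\rm rand}$ be the suprema over problems of the minimax expected regret with $T$ fits and no validation.

**Theorem 4 (Optimal gain from retargeting).** *Up to factors $L^{O(1)}$,*
$$\mathfrak R_{\rm det}\asymp\Psi_2(\rho/T)\quad(2\le T\le\rho),\qquad \mathfrak R_{\rm rand}\asymp\Psi_4(\rho/T)\quad(CL^2\le T\le\rho).$$

With $N=\rho/T$, there are three regimes.

| Temperature | Deterministic | Randomized |
|---|---|---|
| $\beta\le\varepsilon N^{1/4}$ | $\varepsilon N^{1/2}$ | $\varepsilon N^{1/4}$ |
| $\varepsilon N^{1/4}\le\beta\le\varepsilon N^{1/2}$ | $\varepsilon N^{1/2}$ | $N\varepsilon^4/\beta^3$ |
| $\beta\ge\varepsilon N^{1/2}$ | $N\varepsilon^2/\beta$ | $\varepsilon^2/\beta$ |

For $\beta\ge\varepsilon$, reaching the ratio-free rate $\varepsilon^2/\beta$ therefore takes about $\rho$ deterministic fits, or about $1+\rho\varepsilon^2/\beta^2$ randomized fits.

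## 3 Conclusion

For linear generators, deterministic retargeting can divide the density ratio by the number of fits and can do essentially no more. Randomization halves the low-temperature exponent, and this is also optimal. Going further requires other access to the outcomes, such as the loss of Amortila et al. (2024).

The upper bounds show that these limits are sharp in our model. They use exact fits without covariates, and we make no claim about their sampling or computational cost. The logarithmic factors, and the exact randomized exponent for a fixed small $T$, remain open.

# Supplementary Material

## A Proofs

### A.1 Setup

We write $|\cdot|$ for the Euclidean norm. We use symmetrization, contraction and Gaussian concentration (Ledoux and Talagrand, 1991), together with three published facts.

- **(F1) Restricted isometry** (Foucart and Rauhut, 2013, Chapter 9). Let $\phi_1,\dots,\phi_n$ be independent $N(0,I_d)$ vectors, with $d\ge Cm\log(en/m)$. With probability at least $1-2e^{-cd}$, every $m$-sparse $v$ satisfies $\frac12\sqrt d\,|v|\le|\sum_iv_i\phi_i|\le2\sqrt d\,|v|$.
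- **(F2) Row reweighting** (Cohen et al., 2015, Lemma 1). For $W\in\mathbb R^{n\times T}$ and $\alpha>0$, there is $u\in[0,1]^n$, with at most $T/\alpha$ entries different from $1$, such that all leverage scores of $\mathrm{diag}(u)W$ are at most $\alpha$. These scores are the squared row norms of an orthonormal basis of the column space.
- **(F3) Partition** (Horn, 1955). If every subfamily $U$ of a finite family of vectors has rank at least $|U|/k$, the family splits into $k$ linearly independent sets.

Both lower bounds hide a peak. Say that $\mu$ has an *$(H,q)$-peak on $S$* if:

- $q/2\le\pi_b(S)\le q$, and $|\mu|\le\varepsilon/2$ off $S$;
- $|\max\mu-H|\le\varepsilon/2$, and the maximum is attained on a subset of $S$ of $\pi_b$-mass at least $q/8$.

A policy *misses* the peak if $\pi(S)\le8q$.

**Lemma 5 (Regret from a missed peak).** *Let $p\in\{2,4\}$ and $D>0$, and suppose $H_0:=\varepsilon(\rho/(8D))^{1/p}\ge2\varepsilon\log\rho$. Put*
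$$q=\min\Big\{\frac8\rho,\ \frac1D\Big(\frac{\varepsilon}{2\beta\log\rho}\Big)^p\Big\}.$$
*There is $H\ge\varepsilon$ with $q\le(\varepsilon/H)^p/D$ such that every $\mu$ with an $(H,q)$-peak satisfies (A2), and every policy that misses the peak has*
$$\mathrm{Reg}(\pi)\gtrsim\min\Big\{H_0,\ \frac{\rho\,\varepsilon^p}{D\beta^{p-1}\log^p\rho}\Big\}.$$

*Proof.* Let $Z=\sum_a\pi_b(a)e^{\mu(a)/\beta}$, so that $J(\pi^*)=\beta\log Z$. We may assume $\rho\ge4096$.

**Case 1: $2\beta\log\rho\le H_0$.** Here $q=8/\rho$. Take $H=H_0\ge16\varepsilon$. Then $Z\ge e^{\max\mu/\beta}/\rho$, which gives (A2) and $J(\pi^*)\ge(H-\varepsilon)/2$. A policy that misses the peak has $J(\pi)\le\varepsilon/2+128H/\rho$. Its regret is at least $H/4$.

**Case 2: $2\beta\log\rho>H_0$.** Here $\beta\ge\varepsilon$, and $q$ equals the second term in its definition. Take $H=\beta\log(\rho/2)-\varepsilon$. Since $Z\ge\frac12e^{-\varepsilon/(2\beta)}$, we have $\pi^*/\pi_b\le2e^{(H+\varepsilon)/\beta}=\rho$. Also,
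$$\frac{\pi^*(S)}{\pi^*(S^c)}\ge\frac q8e^{(H-\varepsilon)/\beta}\ge\frac{q\rho}{120}.$$
As $q\rho\le8$, this gives $\pi^*(S)\ge q\rho/128\ge4\pi(S)$. KL divergence dominates squared Hellinger distance, so
$$\mathrm{Reg}(\pi)\ge\beta\big(\sqrt{\pi^*(S)}-\sqrt{\pi(S)}\big)^2\ge\beta q\rho/512.\qquad\blacksquare$$

### A.2 A Uniform Bound over Reweightings

Fix $T$. Let $n=512Td$, and let $\phi_1,\dots,\phi_n$ be independent $N(0,I_d)$ vectors. Put
$$b=\sqrt{2T/n}=\frac1{16\sqrt d},\qquad k=\lceil\sqrt d\rceil.$$
For $1\le r\le T$, let $\Omega_r$ consist of the families $\omega=(\omega_i)_{i\le n}$ in $\mathbb R^r$ with $\sum_i\omega_i\omega_i^\top=I_r$ and $|\omega_i|\le b$. For $M\in\mathbb R^{r\times d}$, write
$$\|M\|_\omega=\sum_i|\omega_i^\top M\phi_i|.$$

For a fixed $\omega$, comparing this with the Frobenius norm is an estimate in the style of Kashin (1977). The learner, however, chooses $\omega$ after seeing the features and can create exceptional directions. The next lemma shows that it can create only a few.

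**Lemma 6.** *With probability tending to one as $d\to\infty$, the following holds for all $r\le T$ and all $\omega\in\Omega_r$. There is a subspace $\mathcal M\subseteq\mathbb R^{r\times d}$ of codimension less than $k$ on which $\|M\|_\omega\ge2\sqrt d\,\|M\|_F$.*

*Proof.* **Step 1: One reweighting.** Fix $\omega$ and put $Q(M)=\sum_i|M^\top\omega_i|$. Then $\mathbb E\|M\|_\omega=\sqrt{2/\pi}\,Q(M)$. For any matrix $G$,
$$\langle M,G\rangle=\sum_i\langle M^\top\omega_i,G^\top\omega_i\rangle\le b\,\|G\|_{\rm op}\,Q(M).\tag{1}$$
Taking $G=M$ gives $\|M\|_F\le b\,Q(M)$.

With independent random signs $\sigma_i$, the matrix $G=\sum_i\sigma_i\omega_i\phi_i^\top$ is standard Gaussian. So $\mathbb E\|G\|_{\rm op}\le2\sqrt d$ when $d\ge T$. Symmetrization, contraction and (1) give
$$\mathbb E\sup_{Q(M)=1}\big(\sqrt{2/\pi}-\|M\|_\omega\big)\le2\,\mathbb E\sup_{Q(M)=1}\langle M,G\rangle\le4b\sqrt d=\tfrac14.$$
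Therefore $\mathbb E\inf_{\|M\|_F=1}\|M\|_\omega\ge1/(2b)=8\sqrt d$.

**Step 2: Many directions.** Let $X_\omega$ be the minimum of $\sum_{j\le k}\|M_j\|_\omega$ over Frobenius-orthonormal $M_1,\dots,M_k$. By Step 1, $\mathbb EX_\omega\ge8k\sqrt d$. For every such family and all vectors $x_i,y_i$, Bessel's inequality gives
$$\sum_i\sum_j|x_i^\top M_jy_i|\le\sqrt k\sum_i|x_i||y_i|\le\sqrt k\,\|x\|_F\|y\|_F.\tag{2}$$
Since $\|\omega\|_F^2=r$, the variable $X_\omega$ is $\sqrt{kT}$-Lipschitz in $\phi$. Gaussian concentration yields
$$\mathbb P(X_\omega\le4k\sqrt d)\le e^{-8kd/T}.$$

**Step 3: All reweightings.** The set $\Omega_r$ contains an $n^{-1/2}$-net in Frobenius norm of size at most $(3\sqrt{nT})^{nT}=e^{O_T(d\log d)}$. Since $kd\ge d^{3/2}$, with probability tending to one we have $X_\omega>4k\sqrt d$ on all $T$ nets, and also $\|\phi\|_F\le2\sqrt{nd}$. By (2), moving to the nearest net point changes $X_\omega$ by at most $2\sqrt{kd}$. Hence $X_\omega>2k\sqrt d$ for every $\omega$.

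**Step 4: Conclusion.** Take a maximal orthonormal family of matrices with $\|M\|_\omega\le2\sqrt d$. By Step 3, it has fewer than $k$ members. Let $\mathcal M$ be its orthogonal complement. $\blacksquare$

### A.3 Proof of Theorem 1

Take $H,q$ from Lemma 5 with $p=2$ and $D=C_1T\log2T$, where $C_1$ is a large constant. The hypothesis of that lemma holds because $T\le\rho/\log^7\rho$.

Let $d$ be large in terms of $T$ and $q$. Set
$$n=512Td,\qquad m=\lfloor cd/\log2T\rfloor,\qquad s=\lfloor qn\rfloor.$$
For small $c$, (F1) applies. Fix features satisfying both (F1) and Lemma 6. Let $\mathcal A=[n]$, let $\pi_b$ be uniform, and let $\mathcal F=\{i\mapsto\langle\theta,\phi_i\rangle:\theta\in\mathbb R^d\}$. Our choices of $C_1$ and $d$ ensure that
$$2(k+T)\le s\le m\Big(\frac{\varepsilon}{8H}\Big)^2.\tag{3}$$

**Step 1: Locate the peak.** Run the procedure, answering every request with zero. Let $\nu_1,\dots,\nu_T$ be its target laws and $\hat\pi$ its output.

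Apply (F2) to $W=(\nu_1,\dots,\nu_T)$ with $\alpha=2T/n$. At least $n/2$ indices have $u_i=1$. Let $S$ consist of the $s$ such indices of least $\hat\pi$-mass, so that $\hat\pi(S)\le2q$.

Let $\omega\in\Omega_r$ be the rows of an orthonormal basis of the column space of $\mathrm{diag}(u)W$. Define
$$\Gamma(x)=\sum_ix_i\,\omega_i\phi_i^\top.$$
If $\Gamma(x)=0$ and $\mu_i=u_ix_i$, then $\sum_i\nu_t(i)\mu_i\phi_i=0$ for every $t$. All $T$ fits are then zero. If $r=0$, read $\Gamma$ as zero and take $e=0$ in Step 2.

**Step 2: Cancel most constraints.** Take $\mathcal M$ from Lemma 6 and write $\psi_i(M)=\omega_i^\top M\phi_i$. For $M\in\mathcal M$, (F1) and (3) give
$$\sum_{i\in S}|\psi_i(M)|\le b\sqrt s\,\Big(\sum_{i\in S}|M\phi_i|^2\Big)^{1/2}\le\frac{\sqrt s}{8}\|M\|_F\le\frac{\varepsilon}{128H}\|M\|_\omega.$$
Since $H\ge\varepsilon$, it follows that
$$H\sum_{i\in S}|\psi_i(M)|\le\frac\varepsilon2\sum_{i\notin S}|\psi_i(M)|.$$
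By Hahn–Banach, each $z\in\{\pm1\}^S$ therefore has some $e(z)\in[-\varepsilon/2,\varepsilon/2]^{S^c}$ such that $x(z)=(Hz,e(z))$ satisfies $\Gamma(x(z))\in\mathcal M^\perp$.

Choose these vectors with $e(-z)=-e(z)$, and extend $e$ multilinearly to $[-1,1]^S$. The extension is odd and continuous. It is a convex combination of vertex values, so the bound on $e$ and the condition $\Gamma(x(z))\in\mathcal M^\perp$ persist.

**Step 3: Cancel the remaining constraints.** Put $\mu(z)_i=u_ix(z)_i$. At most $K=k+T$ scalar constraints remain: the coordinates of $\Gamma(x(z))$ in $\mathcal M^\perp$, and the validations of $\mu(z)$. Each is odd and continuous in $z$. We remove them by the Borsuk–Ulam argument for the theorem of Hobby and Rice (1965).

For a unit vector $y\in\mathbb R^{K+1}$, divide $[0,s]$ into consecutive intervals of lengths $sy_j^2$, carrying the signs of the $y_j$. Number the elements of $S$ from $1$ to $s$, and let $z_i(y)$ be the average sign on $[i-1,i]$. This map is odd and continuous, and at most $K$ of its coordinates differ from $\pm1$.

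By Borsuk–Ulam, some $y$ makes all the constraints vanish. Replacing $y$ by $-y$ if needed, at least $(s-K)/2\ge s/4$ coordinates of $z=z(y)$ equal $1$.

Thus $\mu=\mu(z)$ has an $(H,q)$-peak on $S$. Every answer given in Step 1 is correct for $\mu$. The procedure therefore outputs $\hat\pi$ on $\mu$ and misses the peak.

**Step 4: Verify (A1).** Let $v\perp\mathcal F$, so that $\sum_iv_i\phi_i=0$. Sort the coordinates by decreasing magnitude into blocks $I_0,I_1,\dots$ of size $m$. By (F1),
$$|v_{I_0}|\le4\sum_{j\ge1}|v_{I_j}|\le4\|v\|_1/\sqrt m.$$
Extend $z$ by zero off $S$. By (3),
$$\langle v,Hz\rangle\le H\sqrt s\,|v_{I_0}|\le\tfrac\varepsilon2\|v\|_1.$$
By duality, $Hz$ is within $\varepsilon/2$ of $\mathcal F$ in supremum norm. Since $\|\mu-Hz\|_\infty\le\varepsilon/2$, (A1) holds. Lemma 5 gives (A2) and the regret bound. $\blacksquare$

### A.4 Proof of Theorem 2

We combine nearly orthogonal features, as in Du et al. (2020) and Lattimore et al. (2020), with the adaptive sensing argument of Arias-Castro et al. (2013).

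Take $H,q$ from Lemma 5 with $p=4$ and $D=C_2T\log^2\rho$, where $C_2$ is a large constant. Use $n=\lceil1/q\rceil$ interventions with uniform logging. Since $\beta\le\varepsilon\sqrt\rho$, we have $\log n\lesssim\log\rho$.

Hoeffding's inequality for random sign vectors gives unit vectors $\phi_a\in\mathbb R^d$, with $d\lesssim(H/\varepsilon)^2\log n$, whose pairwise inner products are at most $\varepsilon/(2H)$ in magnitude. Let $\mathcal F$ be the linear model with these features.

Let $w\sim N(0,\sigma^2I_n)$ with $\sigma=\varepsilon/(4\sqrt{\log n})$. Then $\|w\|_\infty\le\varepsilon/2$ with probability at least $1-1/n$. On this event, $\mu=H\mathbf 1_a+w$ satisfies (A1) and has an $(H,q)$-peak on $\{a\}$.

The procedure observes at most $T(d+1)$ linear functionals $\langle v_j,\mu\rangle$, which we may orthonormalize as they are chosen. Let $P_a$ be the law of its seed and answers under $\mu=H\mathbf 1_a+w$, and let $P_0$ be the law under $\mu=w$. Given the past, answer $j$ is $N(Hv_j(a),\sigma^2)$ under $P_a$ and $N(0,\sigma^2)$ under $P_0$. By the chain rule,
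$$\frac1n\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{H^2T(d+1)}{2\sigma^2n}\lesssim qT(H/\varepsilon)^4\log^2\rho\le\frac1{C_2}.$$
For large $C_2$, Pinsker's inequality bounds the average total variation distance by $1/8$.

Every policy gives mass above $8/n$ to at most $n/8$ interventions. So for uniform $a$, the event $\hat\pi(a)\le8/n$ has probability at least $7/8$ under $P_0$, and at least $3/4$ under $P_a$. With probability at least $3/4-1/n\ge1/2$, therefore, $\mu$ is admissible and its peak is missed. Some fixed admissible $\mu$ is then missed with probability at least $1/2$. Apply Lemma 5. $\blacksquare$

### A.5 Empirical Process Bound

Write $P=\pi_b$. Choose features $\phi(a)$ whose coordinates form an orthonormal basis of $\mathcal F$ in $L^2(P)$, and put $\ell(a)=|\phi(a)|^2$.

The *design* $(a_i)$ is a Poisson process on $\mathcal A$ with intensity $\kappa\,\ell(a)P(a)$. Repeated points are treated as distinct. Write $\phi_i=\phi(a_i)$ and $\ell_i=\ell(a_i)$. For a set $I$ of design points, let
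$$\hat P(I)=\frac1\kappa\sum_{i\in I}\frac1{\ell_i}.$$
This is unbiased for $P$ on $\{\ell>0\}$, outside which all of $\mathcal F$ vanishes.

**Lemma 7.** *For $H>0$, the nonnegative variable*
$$\Xi_H=\sup_{f\in\mathcal F,\ \|f\|_P\le2}\big[P(|f|>2H)-4\hat P(|f|>H)\big]$$
*satisfies $\mathbb E\,\Xi_H\lesssim\log(2+\kappa H^2)/(\kappa H^2)$.*

*Proof.* We use sample compression (Littlestone and Warmuth, 1986) with perceptron-type updates. Ordering the points by leverage removes the dimension.

**Step 1: Symmetrization.** By Jensen's inequality, we may replace $P$ by an independent copy $\hat P'$ of $\hat P$. Condition on the union of the two designs, ordered by increasing $\ell_i$. Set $\xi_i=1$ for points of the copy and $\xi_i=-2$ for original points. These labels are independent, and each value has probability $1/2$. Hence $\mathbb Ee^{\lambda\xi_i}\le1$ for $\lambda=\log(3/2)$.

**Step 2: Compression.** Let $f=\langle\theta,\phi\rangle$ with $|\theta|\le2$. Put $h=H/2$ and $\theta_0=0$. Round $\langle\theta-\theta_{i-1},\phi_i\rangle/h$ toward zero to an integer $z_i$, and set
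$$\theta_i=\theta_{i-1}+hz_i\phi_i/\ell_i.$$
Then $|f(a_i)-\langle\theta_i,\phi_i\rangle|<h$, and the squared distance to $\theta$ falls by at least $h^2z_i^2/\ell_i$. Therefore
$$\sum_i|z_i|/\ell_i\le16/H^2.\tag{4}$$

The set $I(z)=\{i:|\langle\theta_i,\phi_i\rangle|>3H/2\}$ contains every point with $|f|>2H$ and only points with $|f|>H$. For $j\in\mathbb Z$, let $D_j(z)$ be the sum of $\xi_i$ over $i\in I(z)$ with $2^j\le\ell_i<2^{j+1}$. Then
$$\kappa\big[\hat P'(|f|>2H)-4\hat P(|f|>H)\big]\le\sum_j2^{-j}D_j(z).$$
Moreover, $D_j$ depends on $f$ only through the $z_i$ with $\ell_i<2^{j+1}$.

**Step 3: Union bound.** Put $\alpha=1/(2+\kappa H^2)$ and $\mathrm{cost}(z)=|z|\log(1/\alpha)+4\alpha$. Then $\sum_{z\in\mathbb Z}e^{-\mathrm{cost}(z)}\le1$. Bounding a supremum by the logarithm of a sum of exponentials gives
$$\mathbb E_\xi\sup_z\Big[\lambda D_j(z)-\sum_{i:\,\ell_i<2^{j+1}}\mathrm{cost}(z_i)\Big]\le0.$$
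Sum over $j$ with weights $2^{-j}$, and note that $\sum_{j:\,2^{j+1}>\ell_i}2^{-j}\le4/\ell_i$. By (4),
$$\lambda\,\mathbb E_\xi\sup_f\sum_j2^{-j}D_j\le\frac{64\log(1/\alpha)}{H^2}+16\alpha\sum_i\frac1{\ell_i}.$$
The last sum has expectation at most $2\kappa$. Dividing by $\lambda\kappa$ proves the lemma. $\blacksquare$

### A.6 Proof of Theorem 3

Rescale so that $\varepsilon=1$. The parameters $\tau,\kappa\ge1$ and $\delta\in(0,1)$ are chosen in Step 5. Fit $f_0=f_P$ and draw the design of Section A.5. Since $\bar f-f_0$ is the $L^2(P)$ projection of $\bar f-\mu$, we have $\|\bar f-f_0\|_P\le1$.

**Step 1: From readings to a model.** Suppose the design points have readings $y_i$, with unread points assigned zero. Call a point *bad* if it is unread or $|y_i-\mu(a_i)|>\tau$. Choose
$$\hat f\in\arg\min\big\{\hat P(|f-y|>2\tau):f\in\mathcal F,\ \|f-f_0\|_P\le1\big\}.$$
Comparison with $\bar f$ gives $\hat P(|\hat f-\bar f|>4\tau)\le2\hat P(\text{bad})$.

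Now integrate $P(|\hat f-\bar f|>2H)$ over $H\ge4\tau$. Use the definition of $\Xi_H$ for $H\le\delta^{-1/2}$, and Chebyshev's bound $H^{-2}$ beyond that point. This gives
$$\gamma:=\mathbb E_P\big(|\hat f-\mu|-9\tau\big)_+\le\frac{16\hat P(\text{bad})}{\sqrt\delta}+2\int_{4\tau}^\infty\Xi_H\,dH+2\sqrt\delta.\tag{5}$$
If $\mathbb E\hat P(\text{bad})\lesssim\delta$, Lemma 7 yields
$$\mathbb E\gamma\lesssim\frac{\log(2+\kappa\tau^2)}{\kappa\tau}+\sqrt\delta.\tag{6}$$

**Step 2: Deterministic reading.** Put $K_{ij}=\langle\phi_i,\phi_j\rangle^2/(\ell_i\ell_j)\in[0,1]$. Call point $i$ *crowded* if $\sum_jK_{ij}>4\kappa$. Both versions of the algorithm leave crowded points unread.

Seen from one point of a Poisson process, the other points have the original law. The sum over $j\ne i$ thus has mean $\kappa$ and exponential moment at most $e^{(e-1)\kappa}$. Chernoff's bound gives
$$\mathbb E\hat P(\text{crowded})\le e^{-\kappa}.$$

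For any set $U$ of uncrowded points, the Gram matrix of the normalized features has trace $|U|$ and squared Frobenius norm at most $4\kappa|U|$. Its rank is therefore at least $|U|/(4\kappa)$. By (F3), the uncrowded points split into $\lceil4\kappa\rceil$ linearly independent sets. A fit at the uniform law on one such set interpolates $\mu$ there, so it reads those outcomes exactly.

With this reading, the right side of (5) does not depend on $\mu$. Fix a design for which it is at most its mean. The procedure is then deterministic, and it satisfies (6) whenever $e^{-\kappa}\le\delta$.

**Step 3: Randomized reading.** We read many outcomes at once through random weights, as in the sketch of Charikar et al. (2002). Fix $m\ge3$ and $\eta>0$. Start with $U$ equal to the set of uncrowded points, and repeat the following stage $R$ times.

Fit at the law proportional to $\sum_{i\in U}\mathbf 1_{a_i}/\ell_i$. Call the fit $f$, and put $r_i=\mu(a_i)-f(a_i)$. Comparison with $\bar f$ gives
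$$\sum_{i\in U}r_i^2/\ell_i\le\sum_{i\in U}1/\ell_i.\tag{7}$$
Draw independent $g_i\sim N(0,I_m)$ for $i\in U$, and obtain the vectors
$$B_t=\sum_{j\in U}g_{jt}\,r_j\phi_j/\ell_j,\qquad t\le m.$$
Each $B_t$ costs at most two fits, one for the positive weights and one for the negative weights.

For $i\in U$, the vector $w_i=(\langle\phi_i,B_t\rangle)_{t\le m}$ equals $r_ig_i+s_iG_i$. Here $G_i$ is standard Gaussian and independent of $g_i$, and
$$s_i^2=\ell_i\sum_{j\in U\setminus\{i\}}K_{ij}r_j^2/\ell_j.$$
By (7) and the absence of crowding,
$$\sum_{i\in U}s_i^2/\ell_i\le4\kappa\sum_{i\in U}1/\ell_i.\tag{8}$$

Let $\hat r_i=\langle g_i,w_i\rangle/|g_i|^2$. If $|w_i-\hat r_ig_i|\le\eta\tau|g_i|$, accept the reading $y_i=f(a_i)+\hat r_i$ and remove $i$ from $U$.

To analyze this test, split $G_i$ into components parallel and perpendicular to $g_i$. Accepting a bad reading requires $|G_i^\parallel|>|G_i^\perp|/\eta$. This has probability at most
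$$\mathbb Ee^{-|G_i^\perp|^2/(2\eta^2)}=(1+\eta^{-2})^{-(m-1)/2}.\tag{9}$$
Next, $\mathbb E\big[|G_i^\perp|^2/|g_i|^2\big]=(m-1)/(m-2)\le2$. By Markov's inequality, rejection has probability at most $2s_i^2/(\eta\tau)^2$. By (8), each stage multiplies $\mathbb E\hat P(U)$ by at most
$$8\kappa/(\eta\tau)^2.\tag{10}$$
Initially $\mathbb E\hat P(U)\le1$. The stages use at most $R(2m+1)$ fits.

**Step 4: From a model to a policy.** For a function $h$, let $J_h(\pi)=\langle\pi,h\rangle-\beta\,\mathrm{KL}(\pi\|P)$. Let $\pi[h]$ be its maximizer over policies with $\pi\le\rho P$. The optimality conditions give
$$\pi[h]=P\min\{\rho,e^{(h-c_h)/\beta}\}$$
for a unique normalizer $c_h$. If $\|h-h'\|_\infty\le t$, monotonicity gives $|c_h-c_{h'}|\le t$, and hence
$$\pi[h']\le e^{2t/\beta}\pi[h].\tag{11}$$

Put $t=9\tau$ and $\tilde\pi=\pi[\hat f]$. By (A2), $\pi^*$ is feasible and $|\pi^*-\tilde\pi|\le\rho P$. So
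$$\mathrm{Reg}(\tilde\pi)\le\langle\pi^*-\tilde\pi,\mu-\hat f\rangle\le2t+\rho\gamma.\tag{12}$$

For the final refit, clip $f_{\tilde\pi}$ and $\mu$ to the band $[\hat f-t,\hat f+t]$. Call the results $h$ and $h^\circ$. Set $\hat\pi=\pi[h]$ and, for the analysis only, $\pi^\circ=\pi[h^\circ]$. Since $\mathbb E_P|\mu-h^\circ|=\gamma$,
$$\mathrm{Reg}(\hat\pi)\le\rho\gamma+J_{h^\circ}(\pi^\circ)-J_{h^\circ}(\hat\pi).$$
First-order optimality of $\hat\pi$, followed by Taylor's theorem, gives
$$J_h(\hat\pi)-J_h(\pi^\circ)\ge\beta\,\mathrm{KL}(\pi^\circ\|\hat\pi)\ge\frac\beta2\sum_a\frac{(\pi^\circ-\hat\pi)^2}{\max(\pi^\circ,\hat\pi)}.$$
Subtract this from $\langle\pi^\circ-\hat\pi,h^\circ-h\rangle$ and complete the square. We obtain
$$J_{h^\circ}(\pi^\circ)-J_{h^\circ}(\hat\pi)\le\frac1{2\beta}\sum_a\max(\pi^\circ,\hat\pi)\,(h^\circ-h)^2.$$
Clipping is a contraction, and $\|f_{\tilde\pi}-\mu\|_{\tilde\pi}\le1$ by (A1). Together with (11), this yields
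$$\mathrm{Reg}(\hat\pi)\le\frac{e^{2t/\beta}}{2\beta}+\rho\gamma.\tag{13}$$

**Step 5: Parameters.** Take $p=2$ in part 1 and $p=4$ in part 2. Set
$$\delta=e^{-4L},\qquad\tau_0=(L^{p-1}\rho/T)^{1/p},\qquad\tau=\max\{\tau_0,\beta\}.$$
We claim that $T-1$ fits give
$$\mathbb E\gamma\lesssim\frac{L^{p-1}}{T\tau^{p-1}}+e^{-2L}.\tag{14}$$

In part 1, take $\kappa=\lfloor(T-2)/4\rfloor$. If $\kappa\ge4L$, Step 2 and (6) give (14). Otherwise $T\lesssim L$, and $\hat f=f_0$ suffices, because $\|f_0-\mu\|_P\le1$ implies $\gamma\le1/\tau$.

In part 2, take
$$R=\lceil4L\rceil,\qquad m=\Big\lfloor \frac T{4R}\Big\rfloor,\qquad\eta^2=\frac{m-1}{16L},\qquad\kappa=\frac{\eta^2\tau^2}{24}.$$
Then $\kappa\asymp T\tau^2/L^2$. Since $T\ge CL^2$ and $\tau^2\ge L$, we have $\eta\ge1$ and $\kappa\ge4L$. Now (9) is at most $\delta$, and (10) equals $1/3$. The crowded points, the wrongly accepted points and the points left in $U$ each have expected $\hat P$-mass $O(\delta)$. So (6) gives (14).

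If $\beta<\tau_0$, output $\tilde\pi$. By (12) and (14), its expected regret is $O(\tau_0)$. Otherwise $\tau=\beta$, and we output $\hat\pi$. Since $\rho e^{-2L}\le1/\beta$, (13) and (14) give expected regret $O(1/\beta+\tau_0^p/\beta^{p-1})$. In both cases the bound is $O(\Psi_p(\tau_0^p))$, which proves parts 1 and 2.

For part 3, take
$$\delta=\rho^{-4},\quad R=\lceil4/\zeta\rceil,\quad m=1+\lceil8/\zeta\rceil,\quad\eta^2=\rho^{-\zeta},\quad\tau=\rho^{1/4+\zeta},\quad\kappa=\sqrt\rho/8.$$
Then (9) is at most $\delta$, and (10) equals $\rho^{-\zeta}$. Hence $\mathbb E\hat P(\text{bad})\le(R+2)\delta$. By (5), Lemma 7 and (12), the pilot has expected regret $O_\zeta(\tau+\rho^{1/4-\zeta}\log\rho)=O_\zeta(\tau)$. It uses $O(\zeta^{-2})$ fits. $\blacksquare$

### A.7 Proof of Theorem 4

Theorem 3 gives the upper bounds. For the lower bounds, first take two interventions, uniform $\pi_b$, $\mathcal F=\{0\}$ and $\mu=\pm(\varepsilon,-\varepsilon)$. Fits do not reveal the sign. Averaged over the sign, every policy has regret at least
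$$\beta\log\cosh(\varepsilon/\beta)\gtrsim\min\{\varepsilon,\varepsilon^2/\beta\}.\tag{15}$$

If $T>\rho/\log^7\rho$, then (15) is within a factor $O(\log^7\rho)$ of $\Psi_p(\rho/T)$. If $p=4$ and $\beta>\varepsilon\sqrt\rho$, it is within a constant factor.

In the remaining cases, put $N=\rho/T$. Theorems 1 and 2 give the lower bound $\min\{\varepsilon N^{1/p},N\varepsilon^p/\beta^{p-1}\}$ up to powers of $\log\rho$. The larger of this quantity and (15) is at least $c\,\Psi_p(N)$. $\blacksquare$
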